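\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rat}{\mathcal{R}}
\newcommand{\RatB}{\mathcal{R}^{\beta}}
\newcommand{\RatP}{\mathcal{R}^{\mathrm{pure}}}
\newcommand{\PNE}{\mathrm{PNE}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{How Many Blind Spots:\\ Network Rationalizability in Random Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

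\begin{document}
\maketitle

\begin{abstract}
\noindent
Network rationalizability passes from Nash equilibrium to rationalizability as observation links are removed. We ask where on this path the predictions of a typical game change. Let $n\to\infty$ players have a fixed number $m$ of actions each and i.i.d.\ atomless payoffs, and suppose that realized actions are observed. On regular networks, where each player overlooks $d$ others and is overlooked by $d$ others, the change is a jump. Put $\lambda=\log n/\log\frac{m}{m-1}$. With high probability, the predicted profiles are exactly the pure Nash equilibria if $m^d\le(1-\eps)\lambda$, and they are all but a vanishing share of the $m^n$ profiles if $m^d\ge(1+\eps)\lambda$. At most one value of $d$, close to $\log_m\log n$, separates the two regimes.

If links are deleted independently at random, the same jump occurs at about $n\log n$ deletions. On an arbitrary network, almost all profiles are predicted once every player overlooks $(3+\eps)\log_m\log n$ others; for binary actions, the constant $3$ cannot be lowered below $2$. When mixed strategies are observed, the share of pure profiles predicted on a regular network jumps at the same $d$, up to one unit, under both point and belief conjectures.
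\end{abstract}

\medskip
\noindent\textbf{Keywords:} rationalizability, observation networks, random games, sharp thresholds, bootstrap percolation.

\noindent\textbf{JEL Classification:} C72, D83, D85.

\section{Introduction}

In a game with many players and random payoffs, the two classical solution concepts are as far apart as they can be. The number of pure Nash equilibria is asymptotically Poisson with mean one \cite{agg,rs}, whereas every pure profile is, with high probability, rationalizable \cite{bernheim,pearce}. FayazBakhsh and Fazli \cite{ff} connect the two concepts by a directed network that records who observes whom. Their \emph{network-rationalizable} set equals the set of equilibria on the complete network and grows as links are deleted. This paper asks how many links can be lost before the predictions of a typical game depart from equilibrium, and how many more before almost nothing is ruled out.

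Call $j$ a \emph{blind spot} of $i$, and say that $i$ \emph{overlooks} $j$, if $i$ does not observe $j$. We work mainly with the ex-post set $\RatP$ of \cite{ff}, in which observed actions are pure. Each of $n$ players has $m$ actions, with $m$ fixed, and payoffs are i.i.d.\ and atomless. Write
\[
 q=1-\frac1m,\qquad \lambda=\frac{\log n}{\log(1/q)},\qquad\text{so that}\quad q^{\lambda}=\frac1n .
\]
A player with $d$ blind spots has $m^d$ conjectures available, and none of them justifies her action with probability $q^{m^d}$. The first round of elimination therefore changes character at $m^d=\lambda$. This calculation settles neither side of the question. Below $\lambda$, exponentially many profiles can survive the first round. Above $\lambda$, exponentially many can fail it, and their removal deprives other profiles of their justifications. On some networks the resulting cascade removes nearly everything. Our results, all for $n\to\infty$, describe the end of the process.

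\begin{enumerate}[label=(\arabic*)]
\item \textbf{Equilibrium or almost everything.} On every regular network with $d$ blind spots per player, $\RatP$ is with high probability exactly the set of pure equilibria if $m^d\le(1-\eps)\lambda$, and contains almost all profiles if $m^d\ge(1+\eps)\lambda$ (Theorem~\ref{thm:regular}). Both halves hold under weaker degree conditions (Theorems~\ref{thm:few} and~\ref{thm:many}). For independently deleted links, the jump occurs at deletion probability $(\log n)/n$ (Theorem~\ref{thm:random}).
\item \textbf{The scale $\log\log n$ is universal.} On any network in which every player has at least $(3+\eps)\log_m\log n$ blind spots, almost all profiles are predicted (Theorem~\ref{thm:universal}).
\item \textbf{Hubs move the threshold.} Let $m=2$. If many players overlook the same few, one blind spot each can yield exponentially many predictions (Example~\ref{ex:hub}), while $(2-\eps)\log_2\log n$ blind spots each can still leave almost all profiles excluded (Theorem~\ref{thm:hubs}).
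\item \textbf{Observed strategies.} For the two mixed-strategy sets of \cite{ff} on regular networks, the share of pure profiles predicted passes from $o(1)$ to $1-o(1)$ with at most one undecided value of $d$ (Theorem~\ref{thm:mixed}). We do not show that these sets collapse to equilibrium.
\end{enumerate}
The results on $\RatP$ are collected in Table~\ref{tab:summary}.

\begin{table}[t]
\centering
\caption{The set $\RatP$ in a random game, with high probability. Except in the second row, every player has $d$ blind spots.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{3.7cm} >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}p{4.1cm}}
\toprule
\textbf{Network} & \textbf{Few profiles} & \textbf{Almost all profiles}\\
\midrule
Regular & Exactly the pure equilibria if $m^d\le(1-\eps)\lambda$ & $m^d\ge(1+\eps)\lambda$\\
\addlinespace[2pt]
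Links missing with probability $p$ & Exactly the pure equilibria if $np\le(1-\eps)\log n$ & $np\ge(1+\eps)\log n$\\
\addlinespace[2pt]
Arbitrary & Vanishing share if $d\le(1-\eps)\log_m\log n$ & $d\ge(3+\eps)\log_m\log n$\\
\addlinespace[2pt]
One with hubs, $m=2$ & Vanishing share at $d=\lfloor(2-\eps)\log_2\log n\rfloor$ & \\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Observation networks.} The definitions are those of \cite{ff}. They belong to the family of rationalizable conjectural equilibria \cite{rw} and are close to the earlier peer-confirming equilibrium of Lipnowski and Sadler \cite{ls}, which also shrinks with the network in simultaneous-move games. The analysis in \cite{ff} is worst-case. In particular, a single link allows $\RatP$ to be empty in some game. Our results show that a typical game has almost all profiles in $\RatP$ even on networks that lack only $O(n\log\log n)$ of the $n(n-1)$ links.

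\emph{Random games.} Pei and Takahashi \cite{pt} count point-rationalizable actions in random two-player games. Alon, Rudov and Yariv \cite{ary} study iterated dominance, and show that with two players almost all actions survive once the smaller action set has $\log_2 k+\omega(1)$ elements, where $k$ is the size of the larger. These are the closest results we know, and both concern the empty network. In \cite{ddm} a network determines whose actions affect whose payoffs, and \cite{acsz,jsst} study best-response graphs with many players. We know of no earlier treatment of random games under partial observation of this kind.

\emph{Bootstrap percolation.} Elimination is a monotone growth process on $\mathbb{Z}_m^n$, like bootstrap percolation on hypercubes and Hamming graphs \cite{bb,bbm,cy,zhu}. There the rule is deterministic and symmetric in the coordinates. Here it is random and is shaped by an arbitrary network. We borrow the method of merging droplets \cite{al,bb}, and in Section~\ref{sec:hubs} we use a hierarchy of scales in the spirit of G\'acs \cite{gacs}. The enclosures of our droplets come from the halving algorithm of learning theory \cite{littlestone,hegedus} and from finite-degree Zariski closure \cite{nw}.

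\section{Model}\label{sec:model}

\subsection{Random games, blind spots and fibers}

The players are $N=\{1,\dots,n\}$ and the pure profiles are $A=\mathbb{Z}_m^n$. The payoffs $u_i(a)$ are i.i.d.\ from an atomless distribution. Almost surely, player $i$ has a unique best response to each $a_{-i}$, and these best responses are independent and uniform. She is \emph{content} at $a$ if $a_i$ is that response, and \emph{discontent} otherwise. The set of pure Nash equilibria, $\PNE$, consists of the profiles at which everyone is content.

A network $G$ is specified by the sets $U_i\subseteq N\setminus\{i\}$ of blind spots, and is chosen independently of the payoffs. Put $d_i=|U_i|$, with extreme values $d_{\min}$ and $d_{\max}$, and let
\[
 \Delta=\max_{j}|\{i:j\in U_i\}|
\]
be the largest number of players who overlook one player. The network is \emph{regular with $d$ blind spots} if $d_i=d$ for all $i$ and $\Delta=d$. This includes every undirected regular network.

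A \emph{fiber owned by $i$} is a set of $m^{d_i}$ profiles obtained by fixing all coordinates outside $U_i$. Fibers with different owners are regarded as distinct, so each profile lies in exactly $n$ fibers.

\begin{definition}[Ex-post network rationalizability \cite{ff}]
A set $S\subseteq A$ is \emph{self-sustaining} if every fiber that meets $S$ contains a profile of $S$ at which its owner is content. The union of all such sets is $\RatP$, and its elements are \emph{predicted}.
\end{definition}

The set $\RatP$ is self-sustaining, contains $\PNE$, and can only shrink when links are added. It is computed as follows. A fiber may \emph{fire} if it contains undeleted profiles and its owner is discontent at all of them; firing deletes those profiles. Fire fibers one at a time until none can fire. No element of a self-sustaining set is ever deleted, and the survivors are self-sustaining, so they form $\RatP$.

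Translations of $A$ permute the fibers and preserve the law of the game. Hence
\[
 \pi(G)=\Pr(a\in\RatP)
\]
does not depend on $a$ and is the expected share of predicted profiles.

Throughout, $m\ge2$ and $\eps\in(0,1)$ are fixed, $n$ is large, and $G$ depends on $n$. Implied constants may depend on $m$ and $\eps$. Logarithms without a base are natural, and \emph{whp} means with probability tending to one. If $\pi(G)\to1$, then whp $|\RatP|=(1-o(1))m^n$ by Markov's inequality.

\subsection{Two estimates}

A \emph{labelled set} is a set $X\subseteq A$ with a player attached to each of its profiles. It is \emph{realized} if, at each profile of $X$, the attached player is discontent.

\begin{lemma}[Product bounds]\label{lem:prob}
A labelled set $X$ is realized with probability at most $q^{|X|}$. A set $S$ is self-sustaining with probability at most $\prod_Q(1-q^{|Q\cap S|})$, where $Q$ ranges over the fibers meeting $S$.
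\end{lemma}

\begin{proof}
For fixed $i$ and $a_{-i}$, the $m$ indicators of contentment form a multinomial vector, and these vectors are independent. The whole family is therefore negatively associated \cite{jp}. In particular, if events depend on disjoint sets of indicators and are all increasing or all decreasing, their intersection has probability at most the product of their probabilities. Both claims follow, since the owner's indicators within a single fiber are independent.
\end{proof}

The second estimate is a standard form of the inequalities of Han and Shearer; see \cite{mt}.

\begin{lemma}[Small sets meet most fibers once]\label{lem:entropy}
For non-empty $S\subseteq A$, summing over the fibers that meet $S$,
\[
 \sum_Q|Q\cap S|\log_2|Q\cap S|\le\Delta|S|\log_2|S|.
\]
\end{lemma}

\begin{proof}
Let $a$ be uniform on $S$, and let $H$ denote entropy in bits. The left side is $|S|\sum_iH(a_{U_i}\mid a_{N\setminus U_i})$. By the chain rule, and because conditioning reduces entropy,
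\[
 H(a_{U_i}\mid a_{N\setminus U_i})\le\sum_{j\in U_i}H(a_j\mid a_1,\dots,a_{j-1}).
\]
Summing over $i$ gives at most $\Delta H(a)=\Delta\log_2|S|$.
\end{proof}

\section{Few Blind Spots}

With few blind spots, a large self-sustaining set needs too many fibers to contain a justification. A small one needs almost every player to be content at almost every one of its profiles. Only single equilibria are likely to meet these demands.

\begin{theorem}[Collapse to equilibrium]\label{thm:few}
Let $\mu=\sum_i m^{-d_i}q^{m^{d_i}}$. If $d_{\max}+\log n=o(\mu)$ and $\Delta=o(n/\log n)$, then whp $\RatP=\PNE$.
\end{theorem}

\begin{proof}
Join two profiles if they share a fiber. The connected components of a self-sustaining set are self-sustaining, and a self-sustaining singleton is an equilibrium. It suffices to show that whp no connected self-sustaining set has size $s\ge2$.

The graph has maximum degree at most $\Lambda=nm^{d_{\max}}$, so it has at most $m^n(e\Lambda)^s$ connected sets of size $s$. By assumption $\log\Lambda=o(\mu)$, and $\mu\le n$. Fix such a set $S$.

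\emph{Large sets.} Let $s\ge n$. At least $sm^{-d_i}$ fibers owned by $i$ meet $S$, and each contributes a factor of at most $1-q^{m^{d_i}}$ in Lemma~\ref{lem:prob}. Thus $S$ is self-sustaining with probability at most $e^{-\mu s}$. The expected number of such sets is at most $\sum_{s\ge n}(em\Lambda e^{-\mu})^s=o(1)$.

\emph{Small sets.} Let $2\le s<n$. We have $\sum_Q|Q\cap S|=ns$. By Lemma~\ref{lem:entropy}, the fibers with $|Q\cap S|\ge2$ account for at most $\Delta s\log_2n=o(ns)$ of this sum. Hence $(1-o(1))ns$ fibers meet $S$ exactly once, and each contributes a factor $1/m$. The expected number of such sets of size $s$ is at most
\[
 m^n(e\Lambda)^s\,m^{-(1-o(1))ns}\le m^{-ns/3},
\]
and these bounds sum to $o(1)$.
\end{proof}

\section{Many Blind Spots}\label{sec:many}

\begin{theorem}[Almost everything survives]\label{thm:many}
If $m^{d_{\min}}\ge(1+\eps)\lambda$ and $\Delta\le d_{\min}(\log n)^{1/3}$, then $\pi(G)\ge1-n^{-\eps+o(1)}$.
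\end{theorem}

The difficulty is that a fiber with few surviving profiles fires with constant probability, so the deleted set can grow without any unlikely event. We enclose its large pieces in hulls. A fiber that is not contained in a hull has many profiles outside it, which makes further growth unlikely. The proof occupies the rest of this section.

\subsection{Preparation and hulls}

Let $d$ be the least integer with $m^d\ge(1+\eps)\lambda$, and put $D=m^d=\Theta(\log n)$. Give each pair $(i,j)$ with $j\in U_i$ the value $d/d_i\le1$. The values sum to $d$ for each $i$, and to at most $d(\log n)^{1/3}$ for each $j$. By the integrality of flows, each player can keep exactly $d$ blind spots so that nobody is overlooked more than $\lceil d(\log n)^{1/3}\rceil$ times. Since adding links shrinks $\RatP$, we may assume that
\[
 d_i=d\quad\text{for all }i,\qquad \Delta\le(\log n)^{2/5}.
\]

Next, color the players independently and uniformly with $c=4m^2$ colors. The probability that more than half of $U_i$ receives a single color is at most $c\,2^dc^{-d/2}=c/D$. Each such event is independent of the family of all but at most $d\Delta$ others, and $e(c/D)(d\Delta+1)\le1$. By the Lov\'asz local lemma \cite{el}, we can fix a coloring in which no color class contains more than half of any $U_i$.

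Let $k=\lceil4\log_2n\rceil$. For non-empty $X\subseteq A$, define $\hull(X)$ to be the set of profiles $a$ with the following property: for every set $R$ of at most $k$ players of one color, some $x\in X$ has $x_R=a_R$. The hull contains $X$, is monotone in $X$, and commutes with translations.

\begin{lemma}[Hulls]\label{lem:hull}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $a\notin\hull(X)$, then at most $k\Delta$ fibers through $a$ meet $\hull(X)$, and every fiber through $a$ has at least $\sqrt D$ profiles outside $\hull(X)$.
\item If $|X|\le n^3$, then $|\hull(X)|\le M$, where $M=(nm)^{ck}=e^{O(\log^2n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R$ witness that $a\notin\hull(X)$. Every profile that agrees with $a$ on $R$ is outside the hull. At most $k\Delta$ sets $U_i$ meet $R$, and each $U_i$ has at least $d/2$ elements outside $R$.

(ii) We use the halving algorithm \cite{littlestone,hegedus}. Fix $a\in\hull(X)$ and a color class $P$, and start with $V=X$. For $j\in P$, let $g_j$ be the most frequent $j$-th coordinate in $V$, with ties broken by a fixed rule. Stop if $g=a_P$. Otherwise record a pair $(j,a_j)$ with $a_j\ne g_j$, replace $V$ by $\{x\in V:x_j=a_j\}$, and repeat.

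Each round at least halves $V$. Since $a\in\hull(X)$, the set $V$ stays non-empty through the first $k$ rounds. As $2^k>|X|$, fewer than $k$ pairs are recorded. The record determines $a_P$, so there are at most $(nm)^k$ possibilities for each of the $c$ classes.
\end{proof}

\subsection{Clusters and droplets}

Set
\[
 L=\lceil\log^3n\rceil,\qquad\gamma=\frac{\eps}{4(1+\eps)},\qquad\eta=q^{\gamma L}.
\]
Then $\lambda/D\le1-4\gamma$ and $nDM^2\eta=n^{-\omega(1)}$. Give a labelled set $X$ the \emph{weight} $w(X)=q^{(1-\gamma)|X|}$. Call a family $\cX$ of labelled sets \emph{separated} if no fiber meets the hulls of two of its members. The members of such a family are disjoint.

\begin{definition}[Cluster]
Let $\cX$ be a separated family, possibly empty, and let $C$ be the union of its hulls. A \emph{cluster over $\cX$} is a sequence of $s\ge1$ distinct fibers $Q_1,\dots,Q_s$ such that:
\begin{enumerate}[label=(\alph*)]
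\item the hull of each member of $\cX$ meets some $Q_t$;
\item the sets $Q_t\setminus C$ are non-empty, and their intersection graph is connected;
\item their union $Y$, called the \emph{body}, has at most $DL$ profiles.
\end{enumerate}
Each profile of $Y$ is labelled by the owner of the first $Q_t$ that contains it.
\end{definition}

Each $Q_t$ meets at most one hull, so $|Q_t\cap Y|\ge\sqrt D$ by Lemma~\ref{lem:hull}(i). Lemma~\ref{lem:entropy} then gives, uniformly over clusters,
\begin{equation}\label{eq:short}
 s\le\frac{\Delta|Y|\log_2(DL)}{\sqrt D}=o\Big(\frac{|Y|}{\log\log n}\Big).
\end{equation}

\begin{lemma}[Counting clusters]\label{lem:cluster}
Let $\cD$ be a class of labelled sets such that, for every profile $v$, the members whose hulls contain $v$ have total weight at most $1/(nD)$. Fix $a\in A$ and $y\le DL$. Then, uniformly in $a$, $y$ and $\cD$,
\[
 \sum w(Y)\prod_{X\in\cX}w(X)\le q^{(3\gamma-o(1))y},
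\]
where the sum is over separated $\cX\subseteq\cD$ and clusters over $\cX$ with $a\in Y$ and $|Y|=y$.
\end{lemma}

\begin{proof}
Fix $s$. Reorder the fibers so that the first contains $v_1=a$ and, for $t>1$, the $t$-th contains a profile $v_t\notin C$ of an earlier one. Recovering the original order costs a factor $s!$. We reveal the fibers in the new order, and reveal a member of $\cX$ when its hull is first met. At each stage, the part of the revealed fibers outside $C$ is known, so there are at most $y$ choices for $v_t$. It remains to choose the owner $i$ of the next fiber. There are four cases.
\begin{enumerate}[label=(\arabic*)]
\item The fiber meets the hull of an unrevealed member $X$. Summing $w(X)$ over the owner, a profile of the fiber, and $X$ gives at most $nD\cdot\frac1{nD}=1$.
\item It meets the hull of a revealed member. There are at most $s$ such hulls and none contains $v_t$. By Lemma~\ref{lem:hull}(i), there are at most $sk\Delta$ choices for $i$.
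\item It meets no hull, and $U_i$ intersects the blind spots of an earlier owner. There are at most $sd\Delta\le sk\Delta$ choices.
\item It meets no hull, and $U_i$ is disjoint from the blind spots of all earlier owners. There are at most $n$ choices.
\end{enumerate}
In case (4), every profile of the earlier fibers agrees with $a$ on $U_i$. The new fiber therefore adds $D-1$ profiles to the body besides $v_t$, and this case occurs at most $y/(D-1)$ times. The whole sum is thus at most
\[
 q^{(1-\gamma)y}\;n^{y/(D-1)}\sum_s s!\,(4ysk\Delta)^s,
\]
with $s$ restricted by \eqref{eq:short}. Since $y$, $s$, $k$ and $\Delta$ are all $(\log n)^{O(1)}$, the last sum is $e^{o(y)}$. Finally, $n^{y/(D-1)}=q^{-\lambda y/(D-1)}\le q^{-(1-4\gamma+o(1))y}$.
\end{proof}

\begin{definition}[Droplet]
The \emph{droplets} form the smallest class of labelled sets closed under the following operations, whose input droplets must each have at most $n^2$ profiles.
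\begin{enumerate}[label=(D\arabic*)]
\item If $X$ and $X'$ are disjoint droplets whose hulls meet a common fiber, then $X\cup X'$ is a droplet.
\item If $Y$ is the body of a cluster over a separated, possibly empty, family $\cX$ of droplets and $|Y|\ge L$, then $Y\cup\bigcup\cX$ is a droplet.
\end{enumerate}
\end{definition}

This class does not depend on the payoffs. In (D2) we have $|\cX|\le s\le DL$, so every droplet has at most $n^3$ profiles.

\begin{lemma}[Droplets are rare]\label{lem:droplet}
The total weight of all droplets is at most $\eta|A|$. The droplets whose hulls contain a given profile have total weight at most $M\eta$.
\end{lemma}

\begin{proof}
Let $\cD_0=\emptyset$, and let $\cD_{g+1}$ consist of the outputs of (D1) and (D2) with inputs from $\cD_g$. These classes are translation invariant and increase to the class of all droplets. We prove both bounds for $\cD_g$ by induction. By translation invariance and Lemma~\ref{lem:hull}(ii), the first bound implies the second.

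Assume both for $\cD_g$. There are $n|A|/D$ fibers, so the outputs of (D1) have total weight at most $(n|A|/D)(DM\eta)^2=o(\eta|A|)$. Since $M\eta\le1/(nD)$, Lemma~\ref{lem:cluster} bounds the total weight of the outputs of (D2) by $|A|\sum_{y\ge L}q^{2\gamma y}=O(\eta^2|A|)$. Both estimates are uniform in $g$, and their sum is at most $\eta|A|$.
\end{proof}

\subsection{Covering the deleted profiles}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Lemmas~\ref{lem:prob} and~\ref{lem:droplet}, a realized droplet with more than $n^2$ profiles exists with probability at most $m^nq^{\gamma n^2}$. Suppose there is none.

Run the elimination, labelling each deleted profile by the owner of the fiber that deletes it. Every set of deleted profiles is then realized. We maintain a separated family $\cX$ of droplets consisting of deleted profiles with these labels. Let $C$ be the union of its hulls. Consider the non-empty sets $Q\setminus C$ for the fibers $Q$ fired so far, and call the union of a connected class of their intersection graph a \emph{component}. We also maintain that every component has fewer than $L$ profiles. Initially $\cX$ is empty and there are no components.

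Suppose $Q$ fires. If $Q\subseteq C$, nothing changes. Otherwise the component $Y$ containing $Q\setminus C$ has at most $DL$ profiles, because each profile of $Q\setminus C$ contributes either itself or one old component. If $|Y|<L$, nothing more is needed.

If $|Y|\ge L$, let $\cX'$ consist of the members of $\cX$ whose hulls meet a fiber of this component. In firing order, these fibers form a cluster over $\cX'$ with body $Y$. The two labellings of $Y$ agree, since every fired fiber that meets $Y$ belongs to the component. Replace $\cX'$ by the droplet $Y\cup\bigcup\cX'$, and apply (D1) until the family is separated again. These operations are permitted: the members remain disjoint, and each is realized and so has at most $n^2$ profiles. The set $C$ has only grown and now contains $Y$. Each remaining component lies within an old component other than $Y$, so the invariant is restored.

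Now fix a profile $a$ and suppose it is deleted. Consider the final family $\cX$. One possibility is that a fiber through $a$ meets $C$, and hence the hull of a realized droplet. This has probability at most $nDM\eta=n^{-\omega(1)}$.

Otherwise the whole fiber that deleted $a$ lies in one component $Y$. As above, $Y$ is the body of a cluster over a family $\cX'$ of droplets, and the disjoint union $Y\cup\bigcup\cX'$ is realized. Moreover $a\in Y$ and $|Y|\ge D$. By Lemmas~\ref{lem:prob}, \ref{lem:cluster} and~\ref{lem:droplet}, this has probability at most
\[
 \sum_{y\ge D}q^{\gamma y}\,q^{(3\gamma-o(1))y}=q^{(4\gamma-o(1))D}\le n^{-\eps+o(1)},
\]
because $4\gamma D\ge\eps\lambda$. Adding the three probabilities proves the theorem.
\end{proof}

\section{Locating the Jump}

The two preceding theorems meet on regular networks, whatever their topology.

\begin{theorem}[Regular networks]\label{thm:regular}
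Let $G$ be regular with $d$ blind spots.
\begin{enumerate}[label=(\roman*)]
\item If $m^d\le(1-\eps)\lambda$, then whp $\RatP=\PNE$. In particular, $|\RatP|$ is asymptotically Poisson with mean one, and $\RatP$ is empty with probability tending to $1/e$.
\item If $m^d\ge(1+\eps)\lambda$, then whp $|\RatP|=(1-o(1))m^n$.
\end{enumerate}
For $\eps<1/3$, at most one integer $d$ satisfies neither condition.
\end{theorem}

\begin{proof}
In (i), $\mu\ge n^{\eps}/\lambda$ and $\Delta=d=O(\log\log n)$, so Theorem~\ref{thm:few} applies. The Poisson limit of $|\PNE|$ for fixed $m$ and $n\to\infty$ is proved in \cite{rs}. Part (ii) is Theorem~\ref{thm:many}. The last claim holds because $(1+\eps)/(1-\eps)<2\le m$.
\end{proof}

When links fail at random, many more must fail, since some players continue to observe everyone.

\begin{theorem}[Randomly deleted links]\label{thm:random}
Delete each directed link of the complete network independently with probability $p$. If $np\le(1-\eps)\log n$, then whp $\RatP=\PNE$. If $np\ge(1+\eps)\log n$, then whp $|\RatP|=(1-o(1))m^n$.
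\end{theorem}

\begin{proof}
By monotonicity we may assume equality in each condition. Chernoff's bound gives $d_{\max},\Delta=O(\log n)$ whp. In the first case, the number of players with $d_i=0$ is binomial with mean $n^{\eps+o(1)}$. Each contributes $q$ to $\mu$, so Theorem~\ref{thm:few} applies. In the second case, for fixed $\delta\in(0,1)$,
\[
 \Pr(d_i\le\delta\log n)\le n^{-(1+\eps)+\delta\log(e(1+\eps)/\delta)+o(1)},
\]
which is $o(1/n)$ for small $\delta$. Thus whp $d_{\min}\ge\delta\log n$, and Theorem~\ref{thm:many} applies.
\end{proof}

Suppose now that mixed strategies are observed. Following \cite{ff}, let $\RatB$ be the largest set of mixed profiles with this property: for each $\sigma$ in the set and each $i$, the strategy $\sigma_i$ is a best response to a finitely supported belief over profiles in the set that agree with $\sigma$ outside $U_i$. Allowing only point beliefs defines $\Rat$. Directly from the definitions, $\RatP\subseteq\Rat\subseteq\RatB$.

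\begin{theorem}[Observed strategies]\label{thm:mixed}
On any network with $m^{d_{\max}}\le(1-\eps)\log_2n$, each fixed mixed profile lies in $\RatB$ with probability at most $\exp(-n^{\eps})$.

Consequently, on regular networks, the share of pure profiles that lie in $\Rat$, and likewise in $\RatB$, is whp $o(1)$ if $m^d\le(1-\eps)\log_2n$ and $1-o(1)$ if $m^d\ge(1+\eps)\lambda$. For $\eps\le1/6$, at most one integer $d$ satisfies neither condition. For $m=2$, the two critical values coincide.
\end{theorem}

\begin{proof}
Fix $\sigma$. For each $i$, choose an action $a_i$ in the support of $\sigma_i$ and another action $b_i$. Hold the players observed by $i$ at $\sigma$. With probability $2^{-m^{d_i}}$, the action $b_i$ is strictly better than $a_i$ against every pure profile of $U_i$, and then no belief justifies $\sigma_i$. These events are independent across players. Hence $\sigma\in\RatB$ with probability at most $(1-n^{\eps-1})^n\le\exp(-n^\eps)$.

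The other regime follows from Theorem~\ref{thm:regular}(ii). Finally, $\lambda/\log_2n=\log2/\log(1/q)$. This ratio equals $1$ for $m=2$ and is always at most $m\log2<5m/7$.
\end{proof}

\section{Networks with Hubs}\label{sec:hubs}

Both halves of Theorem~\ref{thm:regular} can fail when many players overlook the same few. The first half fails already with one blind spot each.

\begin{example}[A common blind spot]\label{ex:hub}
Let $m=2$, $U_1=\{2\}$, and $U_i=\{1\}$ for $i\ge2$. Fixing $a_3,\dots,a_n$ leaves four profiles. They form a self-sustaining set with probability $\frac14(\frac9{16})^{n-2}$: players $1$ and $2$ each contribute $\frac12$, and each other player contributes $(\frac34)^2$. For the $2^{n-3}$ choices with $a_3+\dots+a_n$ even, these events are independent. Their expected number is $\frac18(\frac98)^{n-2}$, so whp $|\RatP|\ge1.1^n$. On the other hand $\pi(G)\le(\frac34)^n$.
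\end{example}

The second half fails because hubs let a small deleted set spread.

\begin{theorem}[Hubs can double the threshold]\label{thm:hubs}
Let $m=2$. There are networks in which every player has $d=\lfloor(2-\eps)\log_2\log n\rfloor$ blind spots and $\pi(G)\to0$.
\end{theorem}

\begin{proof}
Put $D=2^d$ and $r=\lfloor d/2\rfloor$.

\emph{An auxiliary process.} Mark the points of $\{0,1\}^j$ independently with probability $2^{-D}$. \emph{Rule $s$} marks the last point of any $s$-dimensional subcube whose other points are marked. Let $f_s(j)$ be the probability that repeated use of rule $s$ fills the cube. We use the facet-by-facet growth familiar from bootstrap percolation \cite{bbm}. If a subcube is filled, rule $s$ fills an adjacent parallel copy whenever that copy fills itself under rule $s-1$. Growing from a point, one coordinate at a time, gives
\begin{equation}\label{eq:grow}
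 f_s(j)\ge2^{-D}\prod_{0\le t<j}f_{s-1}(t).
\end{equation}
Let $h=\lceil j/2\rceil$. Growing from any of the $2^{j-h}$ subcubes whose free coordinates are the first $h$ gives
\begin{equation}\label{eq:fail}
 1-f_s(j)\le\exp\big(-2^{j-h}f_s(h)\big)+2^j\sum_{h\le t<j}\big(1-f_{s-1}(t)\big).
\end{equation}

Set $b_1=2D$ and $b_s=8b_{s-1}^2$. We claim that for $s\le r$,
\[
 f_s(j)\ge2^{-b_s}\ \text{ for all }j,\qquad 1-f_s(j)\le\exp(-2^{j/3^s})\ \text{ for }j\ge b_s.
\]
For $s=1$ this follows from $f_1(j)=1-(1-2^{-D})^{2^j}$. Let $s\ge2$ and $b=b_{s-1}$. Since $3^r\le D^{4/5}$, we have $j/3^s\ge j^{1/5}$ whenever $j\ge D$. The factors with $t\ge b$ in \eqref{eq:grow} therefore have product at least $\frac12$, and $f_s(j)\ge2^{-D-b^2-1}\ge2^{-2b^2}$. For $j\ge8b^2$, the right side of \eqref{eq:fail} is then at most
\[
 \exp(-2^{j/4-1})+j2^j\exp(-2^{1.5j/3^s})\le\exp(-2^{j/3^s}).
\]
This proves the claim. From now on let $j=b_r$, so that $f_r(j)\to1$ and $\log j=O(d\sqrt D)$.

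\emph{The network.} Choose sets of players $K\subseteq K'$ and $J$, with $|K|=d-r$, $|K'|=d$, $|J|=j$ and $J\cap K'=\emptyset$. Among the players outside $K'\cup J$, let one player $i_0$ overlook $K'$. For each $r$-element set $R\subseteq J$, let a separate group of $j^22^{D/2^r}$ of them overlook $K\cup R$. Since $\sqrt D\le(\log n)^{1-\eps/2}$, this uses $\exp(O(d^2\sqrt D))=o(n)$ players. All remaining players, including those in $K'\cup J$, overlook any $d$ others.

Fix the actions outside $K\cup J$. The remaining profiles split into blocks of size $D/2^r$, indexed by $a_J\in\{0,1\}^j$. Mark a block if $i_0$ is discontent throughout her fiber containing it. The marks are independent and have probability $2^{-D}$, and a marked block contains no predicted profile.

Except with probability $4^je^{-j^2}$, for every block and every $R$ some member of group $R$ is discontent throughout the block. Her fiber is the union of the blocks in an $r$-dimensional subcube with free coordinates $R$. If the other blocks of this subcube contain no predicted profile, then neither does this one. The blocks without predicted profiles are thus closed under rule $r$. Whp they are all the blocks, so $\pi(G)\to0$.
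\end{proof}

No network can raise the threshold by more than a constant factor. The coloring of Section~\ref{sec:many} need not exist when there are hubs, so we use a different enclosure. Identify $\mathbb{Z}_m$ with the complex $m$-th roots of unity. Let $\cl(X)$ be the set of common zeros in $A$ of all polynomials of degree at most two that vanish on $X$. This operation is monotone and idempotent, and satisfies $X\subseteq\cl(X)$ and $\cl(\emptyset)=\emptyset$. It commutes with translations, which only rescale the variables. Part (i) below is a simple case of the method of Nie and Wang \cite{nw}.

\begin{lemma}[Quadratic closure]\label{lem:closure}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $|X|=x\ge1$, then $|\cl(X)|\le(mx)^{\sqrt{2x}}$.
\item Let $Q$ be a fiber of size $D=m^d$. There are at most $(D+1)^{T(d+1)^2}$ sets of the form $Q\setminus(\cl(X_1)\cup\dots\cup\cl(X_T))$, and each non-empty one has at least $4^{-T}D$ profiles.
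\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a monomial order. Call a monomial standard if, as a function on $\cl(X)$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\cl(X)$, are closed under taking divisors, and have exponents below $m$. A quadratic function on $\cl(X)$ is determined by its values on $X$, so at most $x$ standard monomials have degree at most two. Hence fewer than $x$ variables occur in standard monomials, and at most $\sqrt{2x}$ occur in any one of them. This leaves at most $(mx)^{\sqrt{2x}}$ standard monomials.

(ii) The quadratic functions on $Q$ form a space of dimension at most $(d+1)^2$. Hence $Q\cap\cl(X)=Q\cap\cl(B)$ for some $B\subseteq Q\cap\cl(X)$ with $|B|\le(d+1)^2$, which gives the count.

If $a\in Q$ lies outside all $T$ closures, some product of $T$ quadratics vanishes on their union but not at $a$. By the Alon--F\"uredi theorem \cite{af}, a polynomial of degree at most $2T$ that is not identically zero on a grid with $d$ sides of size $m$ is non-zero at $\min\prod_j(m-e_j)$ or more grid points. The minimum is over integers $0\le e_j<m$ with $\sum_je_j\le2T$. Since $m-e_j\ge m2^{-e_j}$, it is at least $4^{-T}D$.
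\end{proof}

\begin{theorem}[Arbitrary networks]\label{thm:universal}
If $d_{\min}\ge(3+\eps)\log_m\log n$, then $\pi(G)\ge1-n^{-\omega(1)}$.
\end{theorem}

\begin{proof}
Adding links, we may assume that every player has $d=\lceil(3+\eps)\log_m\log n\rceil$ blind spots. Put $D=m^d$ and
\[
 \theta=4^{1/(2+\eps/2)}\in(1,2),\qquad L_0=(\log n)^{1+\eps/2},\qquad L_{t+1}=L_t^{\theta},\qquad T=\lfloor\log_\theta\log n\rfloor.
\]
Then $4^{-T}D\ge L_0$ and $L_T\ge n^2$. A set $X$ has \emph{level} $t$ if $L_t\le|X|<L_{t+1}$. In that case its closure has at most $M_t=(mL_{t+1})^{\sqrt{2L_{t+1}}}$ profiles.

An \emph{atom} is a non-empty set of the form in Lemma~\ref{lem:closure}(ii), labelled by the owner of $Q$. Each atom has between $L_0$ and $D$ profiles, and each fiber gives at most $\exp(O((\log\log n)^4))\le n$ atoms. An \emph{aggregate} is an atom, or the union of two disjoint aggregates of the same level whose closures meet a common fiber.

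\emph{Counting aggregates.} Describe the construction of an aggregate by a binary tree $\tau$ whose leaves record the sizes of its atoms. Let $\nu(\tau)|A|$ be the number of aggregates that can be constructed in this way. For a single leaf, $\nu(\tau)\le n^2$. Suppose $\tau$ joins trees $\tau_1$ and $\tau_2$ of level $t$. By translation invariance, a given profile lies in the closures of at most $M_t\nu(\tau_1)$ aggregates with tree $\tau_1$, and likewise for $\tau_2$. Summing over the $n|A|/D$ fibers gives
\[
 \nu(\tau)\le nDM_t^2\,\nu(\tau_1)\nu(\tau_2).
\]
A tree of total size $x$ has at most $x/L_0$ leaves. It has at most $x/L_t$ joins of level $t$, since both parts of such a join have size at least $L_t$. There are at most $\sum_{1\le l\le x/L_0}(4D)^l\le n^{x/L_0}$ such trees. The number of aggregates of size $x$ is therefore at most
\[
 |A|\,n^{3x/L_0}\prod_{t\ge0}(nDM_t^2)^{x/L_t}=|A|\,e^{o(x)},
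\]
uniformly in $x$. Here we used $\log n=o(L_0)$, $L_{t+1}\ge2L_t$, and $\log M_t=O(L_t^{\theta/2}\log L_t)$ with $\theta<2$.

By Lemma~\ref{lem:prob}, a realized aggregate of size at least $n^2$ exists with probability $O(m^nq^{n^2/2})$. By Lemma~\ref{lem:closure}(i), the expected share of profiles in closures of realized aggregates is at most
\[
 \sum_{x\ge L_0}e^{o(x)}q^x(mx)^{\sqrt{2x}}=O(q^{L_0/2})=n^{-\omega(1)}.
\]

\emph{Covering the deleted profiles.} Suppose that all realized aggregates have size below $n^2$, and hence level below $T$. We show that their closures contain every deleted profile. During the elimination, maintain a family of disjoint realized aggregates consisting of deleted profiles, with two properties. The union $C$ of their closures contains all deleted profiles, and no fiber meets the closures of two members of the same level.

When $Q$ fires, it meets at most $T$ of these closures. Thus $Q\setminus C$ is empty or an atom. None of its profiles was deleted earlier, so this atom is realized. Add it to the family. Then, as long as two members of the same level have closures meeting a common fiber, replace them by their union. This only enlarges $C$ and restores both properties. The two estimates above now give the theorem.
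\end{proof}

\section{Conclusion}

In a large random game on a regular network, ex-post network rationalizability offers almost no middle ground. It selects exactly the pure equilibria until each player overlooks about $\log_m\log n$ others, and immediately afterwards it permits almost every profile. Concentrating ignorance on a few players can create intermediate outcomes and can delay the loss of predictive power, but it raises the required number of blind spots by a factor of at most $3+o(1)$.

We leave four problems. The first is to describe regular networks in the window $m^d=(1+o(1))\lambda$. The second is to find the best constant in Theorem~\ref{thm:universal}, which for binary actions lies between $2$ and $3$. The third concerns observed strategies: we do not know whether every pure profile in $\RatB$ is an equilibrium below the threshold, or whether most mixed profiles are predicted just above it. The last is to let the number of actions grow with $n$, where the first-round calculation suggests that a bounded number of blind spots may already be decisive.

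\end{document}
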